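# Truncating Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to select features is to train a support vector machine on $n$ points with $m$ features and to keep the $l$ features of largest weight. Standard generalization bounds charge $(l\log m)/n$ for this choice. We show that $m$ can be replaced by quantities that are read off the weights. If all but $k$ weights are at most $\varepsilon$ times the smallest selected weight, then every linear predictor on the selected features obeys a generalization bound with complexity term $\varepsilon^2\log(e/\varepsilon)+l\log(nk)/n$. Nothing is assumed about the number of features, their scale, the margin or the distribution. We show that a term of order $\varepsilon^2$ is necessary. For solutions that are exactly $l$-sparse and have zero loss, we determine the worst-case error to be $(1+o(1))\,l\log(n/l)/n$. Our main tool extends Alon's rank bound for perturbed identity matrices from single coordinates to arbitrary families of sets of coordinates.

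## 1 Introduction

**Set up.** Let $(x_1,y_1),\dots,(x_n,y_n)$, $n\ge2$, be independent observations from one distribution, with labels $y_i\in\{-1,1\}$ and feature vectors $\Phi(x_i)\in\mathbb R^m$. Write $a_i=y_i\Phi(x_i)$, and let $a$ be an independent copy of $a_1$. For $c>0$ the support vector machine computes
$$\hat w=\operatorname{argmin}_w\big(L(w)+c\|w\|_2^2\big),\qquad L(w)=\frac1n\sum_{i=1}^n\max\{0,1-\langle a_i,w\rangle\}.$$
By the Representer Theorem, $\hat w$ lies in $U_n=\operatorname{span}\{a_1,\dots,a_n\}$. The error and the training error of a predictor $v\in\mathbb R^m$ are
$$\operatorname{err}(v)=P[\langle a,v\rangle\le0],\qquad \operatorname{err}_n(v)=\tfrac1n\big|\{i:\langle a_i,v\rangle\le0\}\big|.$$

Let $1\le l\le k$ and $\varepsilon\in[0,1]$. We call an $l$-element set $S\subseteq[m]$ *$(k,\varepsilon)$-prominent* in a subspace $U$ if there is a *witness* $u\in U$ with
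$$|u_j|\ge1\ \text{ for all }j\in S,\qquad \big|\{j:|u_j|>\varepsilon\}\big|\le k .$$
For example, let $|\hat w|_{(1)}\ge|\hat w|_{(2)}\ge\cdots$ be the sorted absolute weights, continued by zeros. If $|\hat w|_{(l)}>0$, then the $l$ heaviest features are $(k,\varepsilon)$-prominent in $U_n$ with $\varepsilon=|\hat w|_{(k+1)}/|\hat w|_{(l)}$.

Logarithms are natural, $\mathbf 1_I$ is the indicator vector of $I$, and $C,\gamma$ denote positive absolute constants. We make the usual measurability conventions.

**Contributions.** Giesen, Laue and Müller [12] propose that the intrinsic dimension of a support vector machine is governed by the sparsity of $\hat w$, even for dense data of full rank. They announce dimension $O(\log n)$, whereas their main theorem asks for order $l\log m$. Their hypothesis is unusual, since nothing in the objective favors sparsity. This raises a statistical question. *If the solution turns out to be sparse, or nearly so, without having been forced to be, does one still pay $\log m$ for each feature?*

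One does not. Theorem 5 shows that with probability $1-\delta$, every predictor $v$ supported in a $(k,\varepsilon)$-prominent set satisfies
$$\sqrt{\operatorname{err}(v)}\le\sqrt{\operatorname{err}_n(v)}+C\sqrt{\varepsilon^2\log\frac e\varepsilon+\frac{l\log(nk)+\log(1/\delta)}n}.\tag{1}$$
The predictor may be the truncation of $\hat w$, or it may be retrained on the same data. The discarded weights may carry almost all of the norm of $\hat w$, because only their individual sizes matter.

For exactly sparse solutions with zero loss we find the optimal leading constant (Theorems 7 and 8). The term $\varepsilon^2$ in (1) is necessary (Theorem 9), and for small $\varepsilon$ this remains true when the witness is $\hat w$ itself (Theorem 11). We do not know whether the factor $\log(e/\varepsilon)$ is needed.

**Related work.** Ranking features by their weights in $\hat w$ was popularized by Guyon et al. [13]. Ambroise and McLachlan [3] showed that the resulting selection bias can be severe.

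Three kinds of bounds are available in this setting. Sparse halfspaces have VC dimension $\Theta(l\log(em/l))$, see [1]. Margin bounds, recently sharpened by Hanneke and Kontorovich [14], depend on the ratio of radius to margin. Compression bounds [4, 16] depend on the number of support vectors.

All three can be vacuous when (1) is strong. Let $a=(1,g/\sqrt n)$ with $g$ uniform on $\{-1,1\}^{m-1}$, and let $m\to\infty$. Every point becomes a support vector, and the squared ratio of radius to margin tends to $n$. Yet $\hat w$ is a nonnegative combination of the $a_i$, so (1) applies with $l=k=1$ and $\varepsilon=1/\sqrt n$. Some condition on the weights is needed. For pure noise $a=g$ and $m\to\infty$, the heaviest feature has training error $0$ and error $1/2$.

Closest in spirit is the work of Zrnic and Fithian [20], whose correction for the winner's curse shrinks when the winner stands out. They use gaps between noisy estimates with a known tail bound, and their bound for arbitrary dependence sums over all $m$ candidates. We use gaps between fitted weights, with no noise model and no such sum.

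Our passage from counting to generalization is the standard one for data-dependent classes [8, 11, 18]. What is new is the count. Warmuth and Vishwanathan [19] showed that staying in the span of the data limits what can be learned. Here the same restriction limits overfitting.

Alon [2] proved that an $N\times N$ matrix with unit diagonal and all other entries at most $\varepsilon$ in absolute value has rank $\Omega\big(\log N/(\varepsilon^2\log(1/\varepsilon))\big)$, for $1/(2\sqrt N)\le\varepsilon<1/4$. This is essentially the case $l=k=1$ of Theorem 3, and we borrow his use of powers of the entries. Milo [17] treats triangular matrices, and Garg et al. [10] apply Alon's bound to linear decoding of all sparse vectors. Theorem 3 concerns arbitrary families of $l$-sets, and its $\varepsilon$-term is paid once rather than $l$ times.

## 2 Counting

We show that a subspace of small dimension has few prominent sets, however large $m$ is. We start from a standard rank inequality.

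**Lemma 1.** *Let $f_1,\dots,f_N$ be real functions that span a space of dimension at most $D$. Let $u^1,\dots,u^N$ be points with $\sum_jf_j(u^i)^2\le B$ for all $i$. Then $\sum_if_i(u^i)^2\le BD$.*

*Proof.* The matrix $M=(f_j(u^i))_{ij}$ has rank at most $D$. Let $Q$ be the orthogonal projection onto its row space. Then $M_{ii}$ is the scalar product of the $i$-th rows of $M$ and $Q$, so $M_{ii}^2\le BQ_{ii}$. Now sum over $i$. □

First we treat witnesses whose large entries have comparable size. To each set we attach a monomial whose exponents grow with the information carried by the corresponding elements.

**Lemma 2.** *Let $\dim U\le d$ with $d\ge1$, and let $0<\varepsilon\le1/5$. Let $\mathcal F$ be a nonempty family of $l$-sets. Suppose that for each $S\in\mathcal F$ some $u^S\in U$ satisfies $1/2\le|u^S_j|\le1$ for $j\in S$ and $|u^S_j|\le\varepsilon$ for $j\notin S$. Then*
$$\log|\mathcal F|\le(3l+22\varepsilon^2d)\log(1/\varepsilon^2).$$

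*Proof.* Let $N=|\mathcal F|$ and $T=\{j_1<\dots<j_l\}\in\mathcal F$. Let $\pi_t$ be the probability that the $t$-th smallest element of a uniformly random member of $\mathcal F$ is $j_t$, given that its $t-1$ smallest elements are $j_1,\dots,j_{t-1}$. Thus $\prod_t\pi_t=1/N$. Define integers $r_t\ge0$ by
$$\varepsilon^{2(r_t+1)}<\pi_t\le\varepsilon^{2r_t},$$
and put $R(T)=\sum_tr_t$. Multiplying the left inequalities gives
$$\log N\le(R(T)+l)\log(1/\varepsilon^2)\quad\text{for every }T\in\mathcal F.\tag{2}$$
It remains to find one set with small $R(T)$. Consider the homogeneous polynomials
$$f_T(u)=\prod_{t=1}^l\sqrt{\pi_t}\,\big(u_{j_t}/\varepsilon\big)^{r_t},\qquad u\in U,$$
of degree $R(T)$. They satisfy
$$f_S(u^S)^2\ge N^{-1}(4\varepsilon^2)^{-R(S)}.\tag{3}$$

We claim that for every $S\in\mathcal F$,
$$\sum_{T\in\mathcal F}f_T(u^S)^2\le4^l.\tag{4}$$
At $u^S$ the square of the $t$-th factor of $f_T$ is at most $1$ if $j_t\in S$, and at most $\pi_t$ otherwise. Group the sets $T$ according to $T\cap S$ and $I=\{t:j_t\in S\}$. There are at most $4^l$ groups. Within a group, $j_t$ is prescribed for $t\in I$. For $t\notin I$ and fixed $j_1,\dots,j_{t-1}$, the numbers $\pi_t$ sum to at most $1$ over the choices of $j_t$. Summing out $j_l,j_{l-1},\dots,j_1$ in this order shows that each group contributes at most $1$. This proves (4).

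Let $p_R$ be the fraction of sets in $\mathcal F$ with $R(S)=R$. The homogeneous polynomials of degree $R$ on $U$ form a space of dimension at most $\binom{d+R-1}R$. Lemma 1 for these sets, with (3) and (4), gives
$$p_R\le4^l\binom{d+R-1}R(4\varepsilon^2)^R.$$
Since $4e\varepsilon^2\le1/2$,
$$\sum_{R\ge0}p_Re^R\le4^l(1-4e\varepsilon^2)^{-d}\le4^l\exp(8e\varepsilon^2d).$$
Hence some $T$ has $R(T)\le l\log4+8e\varepsilon^2d$. Insert this into (2). □

A general witness can have large entries outside $S$, and its entries in $S$ can differ by arbitrary factors. We handle the first problem by the sampling argument of Clarkson and Shor [6]. For the second, observe that larger entries enjoy a wider gap, so their costs form a convergent series. Put $\varphi(\varepsilon)=\varepsilon^2\log(1/\varepsilon^2)$.

**Theorem 3.** *Let $\dim U\le d$ with $d\ge1$, and let $0<\varepsilon\le1/4$. The number of $(k,\varepsilon)$-prominent $l$-sets in $U$ is at most*
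$$\big(2e(k+1)(25d)^4\big)^l\exp\big(13\,d\,\varphi(\varepsilon)\big).$$

*Proof.* For $h,s\ge1$ let $\varepsilon_h=2^{-h}\varepsilon$. Let $\mathcal F_{h,s}$ consist of the $s$-sets $T$ for which some $u\in U$ has $1/2\le|u_j|\le1$ on $T$ and at most $k$ entries of absolute value above $\varepsilon_h$. Fix one such $u$ for each $T$.

Keep each coordinate independently with probability $1/(k+1)$. With probability at least $(k+1)^{-s}/e$, all of $T$ is kept and every other entry of $u$ above $\varepsilon_h$ is dropped. The sets for which this happens satisfy the hypothesis of Lemma 2 in the projection of $U$ to the kept coordinates. We apply that lemma with $\varepsilon'=\max\{\varepsilon_h,1/(5\sqrt d)\}$, for which
$$\log(1/\varepsilon'^2)\le\log(25d),\qquad22d\varphi(\varepsilon')\le22d\varphi(\varepsilon_h)+\log(25d).$$
Taking expectations gives
$$|\mathcal F_{h,s}|\le\big(e(k+1)(25d)^4\big)^s\exp\big(22d\varphi(\varepsilon_h)\big).\tag{5}$$

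Now let $S$ be prominent with witness $u$. List the nonempty classes $\{j\in S:2^{i-1}\le|u_j|<2^i\}$, $i\ge1$, by increasing $i$ as $S_1,S_2,\dots$. The class $S_h$ has $i\ge h$, so the vector $2^{-i}u$ shows that $S_h\in\mathcal F_{h,|S_h|}$. There are fewer than $2^l$ possible sequences of class sizes. For each of them multiply the bounds (5), and use
$$\sum_{h\ge1}\varphi(\varepsilon_h)=\varepsilon^2\Big(\tfrac13\log(1/\varepsilon^2)+\tfrac49\log4\Big)\le\tfrac59\varphi(\varepsilon).\qquad\square$$

## 3 Generalization

A set that is prominent in $U_n$ stays prominent when further observations are added. This is all that symmetrization needs.

**Lemma 4.** *Fix $l,k,\varepsilon$, and let $M\ge1$ bound the number of $(k,\varepsilon)$-prominent $l$-sets in every subspace of dimension at most $2n$. With probability at least $1-\delta$, every $v$ supported in such a set of $U_n$ satisfies*
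$$\sqrt{\operatorname{err}(v)}\le\sqrt{\operatorname{err}_n(v)}+\frac{t+1}{\sqrt n},\qquad t=\sqrt{2\log\big(2M(2n+1)^l/\delta\big)}.$$

*Proof.* Suppose that $v$ violates the inequality, and draw $n$ further points. Let $b$ and $b'$ count the errors of $v$ on the first and the second sample. A binomial variable is at least the integer part of its mean with probability at least $1/2$. So with this probability $b'\ge n\operatorname{err}(v)-1$. In that case $\sqrt{b'}-\sqrt b>t$, and therefore
$$b'-b>t\sqrt{b+b'}.\tag{6}$$

Condition on all $2n$ points, and swap the $i$-th points of the two samples independently with probability $1/2$. The span of the $2n$ points does not change. By Sauer's lemma, the predictors supported in its prominent sets have at most $M(2n+1)^l$ error patterns. For each pattern, $b+b'$ is fixed and $b'-b$ is a sum of at most $b+b'$ independent signs. By Hoeffding's inequality, (6) has probability at most $e^{-t^2/2}$. Hence a violation has probability at most $2M(2n+1)^le^{-t^2/2}=\delta$. □

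Together with Theorem 3 this gives our main result.

**Theorem 5.** *For every $m$, every distribution and every $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. Inequality (1) is true simultaneously for all $1\le l\le k$, all $\varepsilon\in[0,1]$, and all $v$ supported in a $(k,\varepsilon)$-prominent $l$-set of $U_n$.*

*Proof.* Apply Lemma 4 to all $l,k$ and all $\varepsilon=2^{-i}$ with $2\le i\le n+1$, each time with failure probability $\delta/(4l^2k^2n)$. These probabilities sum to less than $\delta$. By Theorem 3 with $d=2n$,
$$t^2=O\big(n\varphi(\varepsilon)+l\log(nk)+\log(1/\delta)\big).$$
Rounding an arbitrary $\varepsilon\le1/4$ up to the grid preserves prominence and replaces $\varphi(\varepsilon)$ by at most $4\varphi(\varepsilon)+1/n$. For $\varepsilon>1/4$ the inequality is trivial once $C\ge4$. □

Observe that $S$, $k$ and the witness may all be chosen after seeing the data. Three choices are useful.

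*Largest weights.* For the $l$ heaviest features take $\varepsilon=|\hat w|_{(k+1)}/|\hat w|_{(l)}$ and minimize over $k\ge l$. The choice $k=m$ gives the classical term $l\log(nm)/n$.

*Shares of the norm.* Suppose that $|\hat w_j|\ge\theta\|\hat w\|_2>0$ for all $j\in S$. Then $S$ is $(\lceil n/\theta^2\rceil,n^{-1/2})$-prominent, and the complexity term is $O\big((l\log(n/\theta)+\log(1/\delta))/n\big)$. No gap between consecutive weights is required.

*$L_1$-regularization.* Let $v$ minimize $L(v)+c_2\|v\|_2^2+c_1\|v\|_1$ with $c_1>0$ and $c_2\ge0$. Although $v$ need not lie in $U_n$, the optimality condition provides $u=2c_2v+c_1s\in U_n$, where $s$ is a subgradient of $\|\cdot\|_1$ at $v$. For $\varepsilon<1$ the vector $u/c_1$ is a witness for the support of $v$, with $k=|\{j:|u_j|>\varepsilon c_1\}|$.

## 4 Sparse Solutions

We now turn to the hypothesis of [12] that $\hat w$ is $l$-sparse, i.e., has at most $l$ nonzero entries.

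The *hard-margin solution* of a sample is the shortest $w$ with $\langle a_i,w\rangle\ge1$ for all $i$. A feasible $w$ is this solution exactly when it is a nonnegative combination of the $a_i$ with $\langle a_i,w\rangle=1$. If $L(\hat w)=0$, then $\hat w$ is the hard-margin solution. Conversely, for a finitely supported distribution and small enough $c$, the two solutions agree on every feasible sample of size $n$.

For $\varepsilon=0$, the usual deletion and contraction recursion gives a sharper count.

**Lemma 6.** *The $l$-sparse vectors of a subspace $U$ of dimension at most $d$ have at most $\binom{d+l}l$ different supports.*

*Proof.* If $l=0$ or $U=\{0\}$, only the empty support occurs. Otherwise choose a coordinate $j$ that does not vanish on $U$. The supports that avoid $j$ come from a subspace of dimension at most $d-1$. The others become supports of $(l-1)$-sparse vectors when coordinate $j$ is deleted. By induction there are at most $\binom{d-1+l}l+\binom{d+l-1}{l-1}=\binom{d+l}l$ supports. □

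We combine this with the moment method of Campi and Garatti [5] and with the following theorem of Frankl [9]. If $N$ pairs of sets satisfy $|R_i|\le r$, $|B_i|\le l$, $R_i\cap B_i=\emptyset$, and $R_i\cap B_j\ne\emptyset$ for $i<j$, then $N\le\binom{r+l}l$.

Let $E$ be the event that $L(\hat w)=0$ and $\hat w$ is $l$-sparse.

**Theorem 7.** *For every $m$, every distribution and every integer $r\ge1$,*
$$P\big[E\text{ and }\operatorname{err}(\hat w)\ge r/n\big]\le\binom{n+r+l}l\binom{r+l}l\frac{r!}{r^r}.$$
*In particular, for fixed $\eta\in(0,1)$, the probability of $E$ together with $\operatorname{err}(\hat w)\ge(1+\eta)\,l\log(n/l)/n$ tends to $0$ as $n/l\to\infty$, uniformly in $m$ and the distribution.*

*Proof.* Draw $n+r$ points. Call an $r$-set $R$ of indices *good* if the other $n$ points have an $l$-sparse hard-margin solution $w_R$, and $\langle a_i,w_R\rangle<1$ for all $i\in R$. By exchangeability,
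$$\mathbb E\big[\operatorname{err}(\hat w)^r;\,E\big]\le\mathbb E[\text{number of good sets}]\Big/\binom{n+r}r.$$
All the $w_R$ lie in the span of the $n+r$ points. By Lemma 6 they have at most $\binom{n+r+l}l$ supports.

Fix one support $S$. By Carathéodory's theorem in $\mathbb R^S$, each $w_R$ with this support is a nonnegative combination of the restrictions to $S$ of at most $l$ tight points. Let $B_R$ be their index set, which is disjoint from $R$. Then $w_R$ is the unique shortest vector supported in $S$ that satisfies the constraints in $B_R$.

Distinct good sets give distinct vectors, since $R$ is exactly the set of constraints that $w_R$ violates. So if $R\ne R'$ and $\|w_R\|_2\le\|w_{R'}\|_2$, then $w_R$ violates a constraint in $B_{R'}$, i.e., $R\cap B_{R'}\ne\emptyset$. Ordering the sets by norm, Frankl's theorem leaves at most $\binom{r+l}l$ good sets for $S$. Markov's inequality and $\binom{n+r}r\ge n^r/r!$ now give the first claim.

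For the second, let $t=\log(n/l)$ and $r=\lfloor(1+\eta)lt\rfloor$. Since $r!/r^r\le e\sqrt r\,e^{-r}$, the logarithm of the bound is at most $-\eta lt+O(l\log t)$. □

The leading constant cannot be improved. Here and in the next section we only specify the distribution of $a$. It is realized by a uniform label $y$ and the feature vector $ya$.

**Theorem 8.** *For every $\eta\in(0,1)$ there is $p_\eta>0$ with the following property. If $n/l$ is large enough, there is a distribution such that for all small enough $c$,*
$$P\big[E\text{ and }\operatorname{err}(\hat w)\ge(1-\eta)\,l\log(n/l)/n\big]\ge p_\eta.$$

*Proof.* Let $\mathbf 1$ be the all-ones vector. Let $a$ be uniform on the $m+1$ points $\mathbf 1$ and $\mathbf 1-m\mathbf 1_{\{j\}}$, $j\in[m]$. Let $I$ be the set of $j$ whose point is not drawn, and let $s=|I|$. Suppose that $s\ge1$ and that $\mathbf 1$ is drawn. Every drawn point has scalar product $1$ with $\mathbf 1_I/s$, and
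$$m\mathbf 1_I=s\mathbf 1+\sum_{j\notin I}\big(\mathbf 1-m\mathbf 1_{\{j\}}\big).$$
Hence $\hat w=\mathbf 1_I/s$. It errs on all missing points, so $\operatorname{err}(\hat w)=s/(m+1)$.

The mean of $s$ is $g(m)=m(1-\frac1{m+1})^n$, which increases with $m$. Put $t=\log(n/l)$ and $\mu=(1-\eta/2)l$, and take the largest $m$ with $g(m)\le\mu$. For fixed $\theta>0$ we have $g(\lfloor n/(\theta t)\rfloor)=l\,e^{(1-\theta+o(1))t}$, so $m=(1+o(1))n/t$. Thus $n/m^2\to0$, which gives $g(m+1)/g(m)\to1$ and $\mathbb Es=(1+o(1))\mu$. The point $\mathbf 1$ is missed with probability $g(m)/m\to0$.

It suffices that $(1-3\eta/4)l\le s\le l$ holds with probability bounded away from zero. The events that different points are missed are negatively correlated, so $\operatorname{Var}s\le\mathbb Es$. Chebyshev's inequality settles all $l\ge l_0(\eta)$. For each smaller $l$, the $i$-th factorial moment of $s$ is $m(m-1)\cdots(m-i+1)(1-\frac i{m+1})^n$, which tends to $\mu^i$. So $s$ is asymptotically Poisson, and $P[s=l]$ has a positive limit. □

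## 5 Lower Bounds

Theorem 8 accounts for the term $l\log n$ in (1). The other terms come from a common construction.

Take $\nu\le n$ *rare* points, each of probability $1/(8n)$. By Markov's inequality, with probability at least $3/4$ at most $\nu/2$ of the draws are rare. Let $z\in\{0,1\}^\nu$ mark the rare points that are drawn. For each $z'\in\{0,1\}^\nu$ introduce a *candidate* feature that is negative at the rare points $i$ with $z'_i=0$ and positive at all other points. On the above event, the predictor that uses only feature $z$, with positive weight, has
$$\operatorname{err}_n=0,\qquad\operatorname{err}\ge\nu/(16n).\tag{7}$$

This already shows that $k$ must appear in (1). Use $l$ disjoint groups of $\nu$ rare points, where $l\nu\le n$, with $2^\nu$ candidates for each group. Give the candidates the values $-l$ and $1$, and put the remaining probability on the point $\mathbf 1$. This point witnesses that every $l$-set is $(k,0)$-prominent for $k=l2^\nu$. With probability at least $3/4$, the sum of the $l$ matching candidates has no training error and has error at least $l\log_2(k/l)/(16n)$.

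For $0<\varepsilon<1$, let $N(d,\varepsilon)$ be the largest order of a square matrix of rank at most $d$ with unit diagonal and all other entries in $[-\varepsilon,\varepsilon]$. Normalized Gram matrices of random sign vectors show, by Hoeffding's inequality, that $N(d,\varepsilon)\ge\lfloor e^{\varepsilon^2d/4}\rfloor$.

**Theorem 9.** *Let $n\ge4$, $0<\varepsilon<1$ and $\nu=\min\{n,\lfloor\log_2N(\lfloor n/4\rfloor,\varepsilon)\rfloor\}$. For some distribution, with probability at least $3/4$ a $(1,\varepsilon)$-prominent feature of $U_n$ satisfies (7). For $\varepsilon\ge C/\sqrt n$ its error is at least $\gamma\varepsilon^2$.*

*Proof.* Take such a matrix of order $2^\nu$, indexed by the candidates. Let $V$ be spanned by its rows and by $\mathbf 1$. The rare points have entries $\pm1$ with the prescribed signs. The other points are uniform in a small ball of $V$ around $\mathbf 1$. On the event above, at least $n/2\ge\dim V$ draws come from this ball, and they span $V$ almost surely. So row $z$ lies in $U_n$, and it is a witness for $\{z\}$. □

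Observe that removing the factor $\log(e/\varepsilon)$ from (1) would therefore give $\log N(d,\varepsilon)=O(\varepsilon^2d+\log d)$ for small $\varepsilon$. This would improve Alon's bound, and as far as we know it is open.

The witness in Theorem 9 is not $\hat w$. To make it so, we let the support vector machine compute an error-correcting encoding of $z$. The next lemma is in the spirit of the simulation of circuits by linear programs [7]. Consider a circuit with inputs $z\in\{0,1\}^\nu$ in which each gate computes $\max\{0,A\}$, where $A$ is an affine function of the inputs and of earlier gates. Output gates feed no other gate, and the remaining gates are called *inner*.

**Lemma 10.** *For every such circuit and every $\kappa>0$ there are $\omega>0$ and linearly independent points $a_p$, one for each input, one for each gate and one extra point, with the following property. Take any subset that contains the extra point and all inner gate points, and let $z$ mark the input points in it. In its hard-margin solution $\sum_p\alpha_pa_p$, each output point $p$ of the subset has $\alpha_p/\omega^2$ within $\kappa$ of the value of gate $p$ on $z$.*

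*Proof.* Introduce a variable $\xi_0$, variables $\xi_1,\dots,\xi_\nu$ for the inputs, variables $\xi_{\nu+1},\dots,\xi_G$ for the inner gates in topological order, and then one variable for each output gate. Write the affine function of gate $g$ as a linear form $A_g(\xi)$, with $\xi_0$ in place of the constant $1$. Consider the constraints
$$\xi_g\ge1\quad(0\le g\le\nu),\qquad\xi_g-A_g(\xi)+\xi_0\ge1\quad(g\text{ a gate}).$$
For $\rho>0$ put $\omega_g=\rho^g$ if $g\le G$, and $\omega_g=\omega=\rho^{G+1}$ for output gates. After substituting $\xi_g=w_g/\omega_g$, each constraint reads $\langle a_g,w\rangle\ge1$. These points form a triangular system with nonzero diagonal. The hard-margin solution of a subset minimizes $\sum_g\omega_g^2\xi_g^2$ under the constraints in that subset.

Given the earlier variables, let $\beta_g$ be the number closest to $0$ that constraint $g$ allows for $\xi_g$. If the constraint is absent, let $\beta_g=0$. We show by induction that, as $\rho\to0$, the optimal $\xi_g$ with $g\le G$ tend to their values in the circuit, where $\xi_0$ has value $1$.

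If this holds before $g$, then $\beta_g$ tends to the correct value. Replace $\xi_g$ and all later variables successively by their $\beta$-values. The result is feasible and stays bounded as $\rho\to0$. Optimality therefore gives $\xi_g^2\le\beta_g^2+O(\rho^2)$. Since $\beta_g$ is the projection of $0$ onto an interval that contains $\xi_g$,
$$(\xi_g-\beta_g)^2\le\xi_g^2-\beta_g^2\to0.$$

An output variable occurs only in its own constraint. So it equals $\beta_g$, which tends to the gate value if the constraint is present. Comparing coordinate $g$ in $w=\sum_p\alpha_pa_p$ gives $\omega\xi_g=\alpha_g/\omega$. There are finitely many subsets, so one small $\rho$ serves for all of them. □

For the encoding we use a theorem of Ishai et al. [15]: there are pairwise independent families of hash functions $\{0,1\}^s\to\{0,1\}^s$ whose members have Boolean circuits of size $O(s)$.

**Theorem 11.** *Let $n\ge8$ and $0<\varepsilon\le1$, and suppose that*
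$$\nu=\left\lfloor\frac{\gamma\,\varepsilon^2n}{1+\varepsilon\log(e/\varepsilon)\log n}\right\rfloor\ge1.$$
*There is a distribution such that for all small enough $c$, with probability at least $1/2$, we have $|\hat w|_{(2)}\le\varepsilon|\hat w|_{(1)}$ and the truncation of $\hat w$ to its largest entry satisfies (7).*

The error is thus $\Omega(\varepsilon^2)$ for $C/\sqrt n\le\varepsilon\le1/\log^2n$, and $\Omega(\varepsilon^2/\log n)$ for larger $\varepsilon$.

*Proof.* Let $q$ be the power of two in $[16/\varepsilon,32/\varepsilon)$, and let $r=6q\nu$. Padding the input with zeros, read a hash function on $r\log_2q$ bits as a map $h:\{0,1\}^\nu\to[q]^r$. For $z\ne z'$, the number of positions where $h(z)$ and $h(z')$ agree is binomial with mean $r/q=6\nu$. By Chernoff's bound it exceeds $2r/q$ with probability at most $e^{-2\nu}$. There are fewer than $4^\nu$ pairs, so we can fix an $h$ for which this never happens.

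Compute $h$ with $O(q\nu\log q)$ inner NOR gates $\max\{0,1-x-x'\}$. For each $(i,\sigma)\in[r]\times[q]$ add an output gate that indicates $h_i(z)=\sigma$. Its affine function is one minus the Hamming distance between the bits of $h_i(z)$ and those of $\sigma$. Apply Lemma 10 with $\kappa=1/(2q)$.

The input points are the rare points. Spread half of the remaining probability uniformly over the output points, and half over the other points. For small enough $\gamma$ there are at most $n/12$ points of the first kind and at most $n/(8\log n)$ of the second.

Condition on the rare draws, and assume that there are at most $\nu/2$ of them. This fixes $z$ and leaves at least $n/2$ draws. Some point of the second kind is missed with probability at most $1/n$. Each output point is missed with probability at most $e^{-3}<1/16$. By Markov's inequality, more than half of the $r$ points $(i,h_i(z))$ are missed with probability at most $1/8$. Hence, with probability at least $3/4-1/8-1/n\ge1/2$, there are at most $\nu/2$ rare draws, Lemma 10 applies, and at least $r/2$ of the points $(i,h_i(z))$ are drawn.

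Now append the candidate features. For small $\tau>0$, candidate $z'$ has the value $\tau$ at the output points $(i,h_i(z'))$, the value $-\tau^2$ at the rare points $i$ with $z'_i=0$, and the value $\tau^2$ elsewhere. The coefficients $\alpha$ maximize $\sum_p\alpha_p-\frac12\alpha^TK\alpha$ over $\alpha\ge0$, where $K$ is the Gram matrix of the distinct drawn points. Since $K$ is positive definite, they depend continuously on $K$.

So for small $\tau$, the weight of candidate $z'$ divided by $\tau\omega^2$ is within $r/q$ of
$$\big|\{i:h_i(z')=h_i(z)\text{ and the point }(i,h_i(z))\text{ is drawn}\}\big|.$$
This scaled weight is at least $r/4$ for $z'=z$, and at most $3r/q$ in absolute value otherwise. The ratio is at most $12/q<\varepsilon$.

Finally, replace each of the original features by $J$ copies scaled by $J^{-1/2}$. This preserves $K$ and the weights of the candidates, and multiplies all other weights by $J^{-1/2}$. For large $J$ they are also less than $\varepsilon$ times the weight of $z$. The distribution has finite support, so $\hat w$ is the hard-margin solution for small $c$, and (7) applies. □

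## 6 Conclusions

The weights of a support vector machine certify how much the selection of its heaviest features can overfit, and the certificate does not involve the number of features. For sparse solutions with zero loss, the worst-case price per feature is asymptotically $\log(n/l)$. Theorem 5 uses only membership in the span of the data, so it also covers ridge regression, regularized logistic regression and the perceptron. It does not promise that a gap will appear on a given data set.

Two questions remain. One is the factor $\log(e/\varepsilon)$, whose removal would improve Alon's rank bound. The other is whether the lower bound $\Omega(\varepsilon^2)$ holds for $\hat w$ itself when $\varepsilon>1/\log^2n$. In that range we have proved it only for general witnesses.
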